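\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title{State Dependent Utility without Borrowing:\\
Uniqueness of Equilibrium and Bubbles\\ with a Known Terminal Date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium in a complete Brownian market with finitely many agents whose financial wealth must stay non-negative. The agents have either Londo\~no's homogeneous state dependent utilities, or power utilities of their share of output with a common risk aversion of at most two. Their discount rates are bounded and their shares of labor income are bounded away from zero. One stock pays a fraction $\delta\in[0,1/2]$ of output. For $\delta>0$ we prove that there is exactly one equilibrium, on a finite or infinite horizon.

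If the income shares are rough of exact order $\alpha\in(0,1)$, in a uniform conditional sense, there is also exactly one equilibrium for $\delta=0$, when the stock is fiat money. It is the limit of the equilibria with vanishing dividends. Money has a positive price in it even if the economy ends at a known finite date $T$, state prices being required to be finite only before $T$. The ratio of this price to output is then of exact order $(T-t)^{(1+\alpha)/(1-\alpha)}$, which is $(T-t)^3$ for reflected Brownian incomes. For Lipschitz shares and finite $T$, money is worthless and state prices are indeterminate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The consumption and investment problem of an agent who cannot borrow against future wages was solved by martingale methods in \citet{HP} and \citet{EJ}; see also \citet{BE}. The Lagrange multiplier of the unconstrained problem is replaced by a monotone process that moves only when wealth is exhausted.

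Less is known when prices must clear the market among such agents. \citet{DS} study continuous time equilibria with liquidity constraints, and find that cumulative interest has a singular component. Discrete time economies with complete markets and collateral constraints are treated in \citet{CL} and \citet{GK}. The uniqueness argument in the latter rests on gross substitution, and so on risk aversion at most one. \citet{HTZ} solve fixed point problems for monotone multipliers under assumptions of compactness, order or one-dimensional structure.

\citet{Lon} proposed that agents draw utility from the market value of their consumption, that is, from consumption multiplied by the state price density. He solved the individual problem when all future income can be borrowed against. He gave equilibrium theory as a motivation, and left other restrictions on minimal wealth as an open direction. For his later equilibrium theory see \citet{Lon26}. Here we take the minimal wealth to be zero and ask whether his preferences determine prices.

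The hardest case is the one in which the only asset in positive supply pays nothing. Such an asset can be valued by constrained agents who live forever (\citet{Bew}, \citet{SW}, \citet{Koc}), but three difficulties are classical.
\begin{itemize}
\item There is usually another equilibrium in which it is worthless (\citet{Hahn}).
\item There is usually a continuum of equilibria in which it loses its value.
\item With finitely many trading dates, backward induction makes it worthless from the start.
\end{itemize}
Known remedies for the first two include a real backing (\citet{OR}) and conditions on marginal utility together with zero endowment in old age (\citet{BS}). \citet{HT} prove that bubbles are necessary for dividend paying assets in certain growing infinite horizon economies.

As to the third, \citet{Faust} observed that backward induction can fail for money in continuous time; see also \citet{AG}. In the model of \citet{Roc}, money dies in finite time along a family of speculative hyperinflations. Bubbles on assets with positive payoffs arise under continuous trading in \citet{LW}, \citet{Hug} and \citet{Lar}. To our knowledge, none of this work gives a unique equilibrium in which an asset with no payoff, no backing and no role in transactions is valued up to a known terminal date.

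In this paper we prove that this happens when incomes are rough. Markets are complete, the filtration is Brownian, and labor income shares are bounded away from zero. No Markov structure is assumed. The agents have Londo\~no's homogeneous utilities, which include the classical logarithm. Alternatively, they have power utilities of their share of output with a common risk aversion $\gamma\le2$, which are classical power utilities when output is constant. Their discount rates are bounded and may differ. A stock pays the fraction $\delta\le1/2$ of output $Y$. The results are as follows.
\begin{enumerate}
\item If $\delta>0$, there is exactly one equilibrium, for every horizon $T\le\infty$ (Theorem~\ref{th:div}).
\item If the shares are rough of order $\alpha\in(0,1)$ from some date on (Condition~\ref{c:rough}), there is exactly one equilibrium for $\delta=0$ as well, and it is the limit as $\delta\downarrow0$. Uniformly in $\delta\in[0,1/2]$, the stock price $P$ satisfies
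\[
P_t/Y_t\asymp (T-t)^{\frac{1+\alpha}{1-\alpha}}+\delta\,(T-t)
\]
if $T<\infty$, and $P_t/Y_t\asymp1$ if $T=\infty$ (Theorem~\ref{th:main}).
\item If $T<\infty$ and the shares are Lipschitz, then $P_t/Y_t\le C\delta(T-t)$. At $\delta=0$ there is a continuum of equilibrium state price densities (Theorem~\ref{th:lip}).
\end{enumerate}
Trade takes place on $[0,T)$, and state prices may blow up at $T$. The second result also has content that does not depend on this convention. For $\delta>0$ the stock is priced at the present value of its dividends, and yet its price does not tend to zero with the dividends.

The exponent has a simple heuristic explanation. Agents whose wealth is $p$ times output can smooth their income over periods of length $\ell$, where $p\approx\ell^{1+\alpha}$. Over longer periods consumption must follow income. An optimizing agent accepts a fall of $\ell^\alpha$ in her consumption share only if the deflated value of output rises by about the same proportion. The deflated value of money is a martingale, so $p$ has drift
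\[
-p\,\ell^{\alpha-1}\approx-p^{2\alpha/(1+\alpha)}.
\]
The corresponding differential equation is not Lipschitz at zero, and it has a positive solution that vanishes exactly at $T$. Solutions that vanish earlier are not equilibria, because no finite state prices support a rough autarky.

Uniqueness needs a further idea. We compare two equilibria through the geometric mean of their multipliers. This gives a Hellinger type inequality for all $\gamma\le2$, beyond the range of gross substitution. (For the role of the value two in static exchange economies see \citet{TW}.) Near $T$ the inequality is scale invariant, and we close it by a pigeonhole argument over scales.

The paper is organized as follows. Section~\ref{sec:model} presents the model. Section~\ref{sec:mart} reduces equilibrium to a system of monotone processes and proves the comparison inequality. Section~\ref{sec:bounds} gives the bounds on wealth and prices. Section~\ref{sec:eq} contains the main theorems.

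\section{The model}
\label{sec:model}

Fix $0<T\le\infty$ and a constant $K\ge1$. Processes are indexed by $[0,T)$. They are adapted to the augmented filtration $(\mathcal F_t)$ of a $d$-dimensional Brownian motion $W$. We write $\E_t$ and $\Prob_t$ for conditioning on $\mathcal F_t$. Local martingales are continuous, and are localized by stopping times $\tau_n<T$ that increase to $T$. The spaces $L^1$ and $L^2$ refer to $dt\times\Prob$, and $|\cdot|$ is the $\ell^1$ norm. We put
\[
\theta(t)=\min\{1,T-t\}.
\]

There are $N\ge2$ agents. Output $Y$ is a positive continuous process. A stock in unit supply pays dividends at the rate $\delta Y$, where $0\le\delta\le1/2$. Agent $i$ starts with $a_i>0$ units of it, and $\sum_ia_i=1$. Her labor income is $\hat s^iY$, where $s$ is progressively measurable and
\[
\hat s^i=(1-\delta)s^i,\qquad s^i\ge1/K,\qquad \textstyle\sum_is^i=1 .
\]
Her time preference is a deterministic function $h_i>0$ with
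\begin{equation}\label{eq:h}
|\log h_i(t)-\log h_i(u)|\le K|t-u|,\qquad
\bar h_i(t):=\int_t^Th_i(u)\,du\le Kh_i(t).
\end{equation}
Exponential discounting at positive rates that differ across agents is an example.

\begin{definition}
A \emph{price system} is a pair $(H,P)$. The state price density $H$ is positive, with right-continuous locally bounded paths and $H_0=1$. The stock price $P$ is non-negative, and $HP+\delta\int_0^\cdot HY\,du$ is a local martingale.

A plan $(c,X)$, consisting of a progressively measurable consumption rate $c>0$ and a wealth process $X$, is \emph{admissible} for agent $i$ if $X\ge0$, $X_0=a_iP_0$, and
\[
H_tX_t+\int_0^tH_u(c_u-\hat s^i_uY_u)\,du
\]
is a local martingale.
\end{definition}

This is the budget equation of a complete market with minimal wealth zero. Every local martingale can be financed, for instance with securities in zero net supply whose deflated prices are $1$ and $\exp(W^j_t-t/2)$, $1\le j\le d$. Unlike \citet{Lon}, we do not require interest to be absolutely continuous, labor income to have a finite present value, or the processes to form a flow.

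\begin{definition}
We assume one of the following two \emph{preference structures}.
\begin{enumerate}
\item[(A)] For each $i$, $U_i(t,c)=h_i(t)\,u_i\bigl(H_tc/h_i(t)\bigr)$. Here $u_i$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $u_i'(0+)=\infty$ and $u_i'(\infty)=0$. In this case we set $\gamma=1$.
\item[(B)] For each $i$, $U_i(t,c)=h_i(t)(c/Y_t)^{1-\gamma}/(1-\gamma)$, where $\gamma\in(0,2]$, $\gamma\ne1$, is common to all agents.
\end{enumerate}
\end{definition}

The homogeneity condition of \citet{Lon} makes inverse marginal utility the product of a function of time and a function of marginal utility. Up to an additive function of time, this is the form (A). Structure (B) is a utility of relative consumption in the spirit of \citet{Abel}.

In both cases, write $q=HY$ and $k=Hc$. The marginal utility of the deflated expenditure $k$ is
\begin{equation}\label{eq:mu}
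\partial U_i/\partial k=\psi_i(m),\qquad m=q\,(k/q)^\gamma/h_i,
\end{equation}
where $\psi_i=u_i'$ in case (A) and $\psi_i(m)=1/m$ in case (B).

\begin{definition}
An admissible plan $(c,X)$ is \emph{optimal} if there is no admissible plan $(c',X')$ for which $\Delta_t=U_i(t,c_t')-U_i(t,c_t)$ satisfies
\[
\E\int_0^T\Delta^-\,dt<\E\int_0^T\Delta^+\,dt .
\]
An \emph{equilibrium} is a price system together with optimal plans $(c^i,X^i)$ such that $\sum_ic^i=Y$ and $\sum_iX^i=P$. Consumption rates that agree almost everywhere are identified.
\end{definition}

When the plan has finite expected utility, this is the usual notion of optimality. If $u_i=\log$, then $H$ cancels from $\Delta$ and the agent is a classical logarithmic investor.

The following condition is assumed only where we say so.

\begin{condition}[Roughness]\label{c:rough}
There are $\alpha\in(0,1)$ and $T_0\in[0,T)$ such that $s$ is continuous on $[T_0,T)$ and the following holds. Whenever $T_0\le t<t+\ell<T$ and $\ell\le1/K$, and $\tau$ is a stopping time with values in $[t,t+\ell]$,
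\begin{align}
\E_t\sup_{t\le u\le\tau}|s_u-s_t|^{2/\alpha}&\le K\,\E_t(\tau-t)^2,\label{eq:Ra}\\
\E_t\,\frac1\ell\int_t^{t+\ell}|s_u-s_t|\,du&\ge\ell^\alpha/K.\label{eq:Rb}
\end{align}
\end{condition}

We use \eqref{eq:Ra} through two consequences:
\begin{equation}\label{eq:Rc}
\E_t\sup_{t\le u\le t+\ell}|s_u-s_t|^2\le C\ell^{2\alpha},\qquad
\E_t\int_t^\tau|s_u-s_t|\,du\le C\ell^\alpha\,\E_t(\tau-t).
\end{equation}
The first is Jensen's inequality. For the second, let $\sigma=\tau-t\le\ell$, let $r=2/\alpha$, and let $r'$ be the conjugate exponent. H\"older's inequality bounds the left side by
\[
(\ell^{r'-1}\E_t\sigma)^{1/r'}(K\ell\,\E_t\sigma)^{1/r}=K^{1/r}\ell^\alpha\,\E_t\sigma .
\]

In the examples below $K$ is taken large.

\begin{example}
Let $s$ be an It\^o process, bounded away from zero, with bounded drift. Suppose that the norm of its volatility matrix is bounded above and away from zero. Then Condition~\ref{c:rough} holds with $\alpha=1/2$. Indeed, \eqref{eq:Ra} follows from the Burkholder--Davis--Gundy inequality, and \eqref{eq:Rb} from the second and fourth moments of the increments. For $N\ge3$ one can take $s^i_t=N^{-1}\bigl(1+\frac12\cos(W^1_t+2\pi i/N)\bigr)$.
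\end{example}

\begin{example}
Let $s^i=\xi^i/\sum_j\xi^j$, where the $\xi^i$ are independent Brownian motions reflected in a compact subinterval of $(0,\infty)$. Reflected diffusions are a standard model of income; see \citet{Ach}. Realize $\xi^i$ as a periodic piecewise linear function of $W^i$. Then $s$ is a Lipschitz function of $W$, which gives \eqref{eq:Ra} with $\alpha=1/2$. Given $\mathcal F_t$ and $W^2$, the ratio $s^1_u/s^2_u$ has a density bounded by $C(u-t)^{-1/2}$ for $u-t\le1$. This gives \eqref{eq:Rb}.
\end{example}

\begin{example}
Randomness is not needed. Let $N=2$ and $s^1_t=\frac12+\epsilon\sum_{j\ge0}2^{-j\alpha}\cos(2^jt)$, with $\epsilon>0$ small. This Weierstrass function is $\alpha$-H\"older, and it oscillates by at least a multiple of $\ell^\alpha$ on every interval of length $\ell\le1$. These two classical properties give Condition~\ref{c:rough}, for any $\alpha\in(0,1)$.
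\end{example}

\section{A Martingale approach}
\label{sec:mart}

Given non-negative processes $M^1,\dots,M^N$, we write
\begin{equation}\label{eq:q}
q=\Bigl(\sum_i(h_iM^i)^{1/\gamma}\Bigr)^\gamma,\qquad
x^i=(h_iM^i/q)^{1/\gamma},\qquad k^i=x^iq .
\end{equation}
Thus $\sum_ix^i=1$ and $h_iM^i=q(x^i)^\gamma\le q$. Let $f(x,s)=x^{-\gamma}(x-s)$ and $K_1=(2K)^\gamma$. Since $\hat s^i\ge1/(2K)$, wherever $M^i>0$ we have
\begin{equation}\label{eq:f}
k^i-\hat s^iq=h_iM^if(x^i,\hat s^i),\qquad f(x^i,\hat s^i)\le K_1 .
\end{equation}

\begin{definition}
Let $y^1,\dots,y^N\ge0$ be progressively measurable. A \emph{ratchet structure with incomes $y$} is a family $(M^i,V^i)_{i\le N}$ with the following properties, where $V=\sum_iV^i$.
\begin{enumerate}
\item $M^i$ is right-continuous, non-decreasing and positive on $(0,T)$, and $q_0>0$.
\item $V^i\ge0$, $V^i_0=a_iV_0$, and $V^i+\int_0^\cdot(k^i-y^i)\,du$ is a local martingale.
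\item $M^i$ is constant on every interval on which $V^i>0$. Equivalently, $\int_{(0,T)} V^i\,dM^i=0$.
\end{enumerate}
It is \emph{normalized} if $V_0=1$. It is \emph{integrable} if $q,y^i\in L^1$ and $V^i_t=\E_t\int_t^T(k^i-y^i)\,du$. It is a \emph{solution} if
\begin{equation}\label{eq:sol}
y^i=\hat s^iq\qquad\text{and}\qquad V^i\le K_1M^i\bar h_i\qquad\text{for all }i.
\end{equation}
\end{definition}

If $V_0>0$, then every $M^i_0$ is positive. A positive multiple of a solution is a solution. For a solution, $V+\delta\int_0^\cdot q\,du$ is a non-negative local martingale, so $V$ is a supermartingale.

We set $w^i=V^i/M^i$. By the third property, $w^i$ is continuous and $dw^i=dV^i/M^i_-$.

The next proposition is the monotone multiplier rule of \citet{HP} and \citet{EJ}. We give a proof because we assume no integrability.

\begin{proposition}\label{p:char}
Every equilibrium yields a solution, with $q=HY$, $k^i=Hc^i$, $V^i=HX^i$ and $V=HP$. Conversely, a solution with $q_0=Y_0$ and all $M_0^i>0$ yields an equilibrium by the same formulas.
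\end{proposition}

\begin{proof}
Take an equilibrium and an agent $i$. Define $m$ by \eqref{eq:mu}, so that $0<m\le q/h_i$. Fix $T'<T$, an integer $n$, and levels $0<m_1<m_2$. Let
\[
E=\{(t,\omega):t\le T',\ 1/n\le q\le n,\ m\ge1/n\}.
\]
For disjoint progressive sets $A,A'\subset E$ put
\[
R_t=\int_0^t\one_A\,du,\qquad R'_t=\E_t\int_t^T\one_{A'}\,du,\qquad
\zeta=R\one_{A'}-R'\one_A .
\]
These processes are bounded, and $RR'+\int_0^\cdot\zeta\,du$ is a martingale starting at zero. Moreover
\[
\E\int\zeta^+dt=\E\int\zeta^-dt=I:=\E\iint_{t<u}\one_A(t)\one_{A'}(u)\,dt\,du .
\]

First take $A=E\cap\{m>m_2\}$ and $A'=E\cap\{m<m_1\}$. For small $\epsilon>0$, the expenditure $k^i+\epsilon\zeta$ and the deflated wealth $V^i+\epsilon RR'$ define an admissible plan. By \eqref{eq:mu}, its utility gain is at least $\epsilon I\bigl(\psi_i(m_1)-\psi_i(m_2)-o(1)\bigr)$. Hence $I=0$.

It follows that, almost surely, $m_t\le m_u$ for almost all pairs $t<u$. So $\int_0^\cdot m\,du$ is convex. Its right derivative $M^i$ is adapted, right-continuous, non-decreasing, and equal to $m$ almost everywhere. Market clearing and right-continuity give \eqref{eq:q}.

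Next fix rationals $t_0\in[0,T')$ and $\eta>0$, and let $\tau=\inf\{t\ge t_0:V^i_t\le\eta\}\wedge T'$. Take
\[
A=E\cap\{m<m_1\}\cap[t_0,\tau),\qquad A'=E\cap\{m>m_2\}\cap[t_0,\tau).
\]
Then $RR'$ vanishes outside $[t_0,\tau)$, so $(k^i-\epsilon\zeta,V^i-\epsilon RR')$ is admissible for small $\epsilon$. Again $I=0$, and so $M^i$ is constant on $[t_0,\tau)$. This proves the third property.

Finally suppose that $F=\{V^i_t>K_1M^i_t\bar h_i(t)\}$ has positive probability. Let $\tau$ be the first zero of $V^i$ after $t$, or $T$ if there is none. On $F$, \eqref{eq:f} gives $k^i-y^i\le K_1M^i_th_i$ on $[t,\tau)$. On this event, remove the martingale increments of the plan during $[t,\tau)$, and raise expenditure there by
\[
h_i\,\bigl(V^i_t/\bar h_i(t)-K_1M^i_t\bigr)>0 .
\]
Deflated wealth stays non-negative. From $\tau$ on, follow the old plan and carry the surplus. This contradicts optimality, so \eqref{eq:sol} holds.

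For the converse only optimality needs proof. Let $(k',V')$ be the deflated expenditure and wealth of another admissible plan for agent $i$. Concavity gives $\Delta\le\psi_i(M^i)(k'-k^i)$. Also $(V'-V^i)\,d\psi_i(M^i)=V'\,d\psi_i(M^i)\le0$. Integration by parts therefore bounds $\int_0^t\Delta\,du$ by $\psi_i(M^i_t)V^i_t$ plus a local martingale starting at zero. For a localizing sequence $\tau_n$ and any $L>0$, splitting on $\{M^i_{\tau_n}\le L\}$ gives
\[
\E\bigl[\psi_i(M^i_{\tau_n})V^i_{\tau_n}\bigr]\le\psi_i(M^i_0)K_1L\,\E\bar h_i(\tau_n)+\psi_i(L)V_0 .
\]
Let $n\to\infty$ and then $L\to\infty$. We obtain $\E\int\Delta^+dt\le\E\int\Delta^-dt$.
\end{proof}

In particular $x^i=c^i/Y$ is the consumption share, and
\[
p:=V/q=P/Y=\sum_i(x^i)^\gamma w^i/h_i .
\]
In case (A) the system does not involve the functions $u_i$.

We now compare two ratchet structures, the second marked by primes. Put
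\[
g=\sqrt{qq'},\qquad \rho^i=\sqrt{M'^i/M^i},\qquad
\Phi=\sum_i\bigl(\rho^iV^i+V'^i/\rho^i\bigr).
\]
The following lemma is the only place where $\gamma\le2$ is used.

\begin{lemma}\label{l:comp}
For two normalized ratchet structures, $\Phi_0\ge2$ and
\begin{equation}\label{eq:sub}
\Phi_t-\int_0^t\Bigl(\sum_i\bigl(\rho^iy^i+y'^i/\rho^i\bigr)-2g\Bigr)du
\end{equation}
is a local submartingale. If both structures are integrable, then in the norm of $L^2$
\begin{equation}\label{eq:hell}
\|\sqrt q-\sqrt{q'}\|^2+(\Phi_0-2)+\sum_i\bigl\|\sqrt{\rho^iy^i}-\sqrt{y'^i/\rho^i}\bigr\|^2
\le\sum_i\bigl\|\sqrt{y^i}-\sqrt{y'^i}\bigr\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi_0=\sum_ia_i(\rho^i_0+1/\rho^i_0)\ge2$. Write
\[
\Phi=\sum_i\sqrt{M^iM'^i}\,(w^i+w'^i).
\]
In each term the first factor is non-decreasing and the second is non-negative. Hence, up to a local martingale and a non-decreasing process, $\Phi$ has drift
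\[
\sum_i\bigl(\rho^i(y^i-k^i)+(y'^i-k'^i)/\rho^i\bigr).
\]
Since $\gamma\le2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_i\rho^ik^i=g\sum_i(x^i)^{1-\gamma/2}(x'^i)^{\gamma/2}\le g,
\end{equation}
and likewise $\sum_ik'^i/\rho^i\le g$. This proves the first assertion.

Suppose that both structures are integrable. Let $\tau$ be the first zero of $V^i$ in $[t,T)$, or $T$. On $[t,\tau)$ the process $M^i$ is constant, so $\rho^i$ is non-decreasing. Thus
\[
\rho^i_tV^i_t=\rho^i_t\,\E_t\int_t^\tau(k^i-y^i)\,du\le\E_t\int_t^T\rho^ik^i\,du .
\]
By symmetry and \eqref{eq:holder}, $\Phi_t\le2\E_t\int_t^Tg\,du$. Therefore $\E\Phi_{\tau_n}\to0$ along a localizing sequence, and \eqref{eq:sub} yields
\[
\Phi_0+\E\int_0^T\sum_i\bigl(\rho^iy^i+y'^i/\rho^i\bigr)du\le2\E\int_0^Tg\,du .
\]
Combine this with $\E\int(q+q')\,du=2+\sum_i\E\int(y^i+y'^i)\,du$ to obtain \eqref{eq:hell}.
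\end{proof}

When incomes are prescribed, a ratchet structure is found by convex minimization. The functional is a dynamic version of the dual of the program of \citet{Eis}. Let $h_*=\min_ih_i$.

\begin{lemma}\label{l:fisher}
If $0\le y^i\le Lh_*$ for a constant $L$, there is a normalized integrable ratchet structure with incomes $y$.
\end{lemma}

\begin{proof}
Write $M^i=\exp(\mu^i)$. Then $q$ is a convex function of $\mu$, and $\partial q/\partial\mu^i=k^i$. We minimize
\[
J(\mu)=\E\int_0^T\Bigl(q-\sum_iy^i\mu^i\Bigr)dt-\sum_ia_i\mu^i_0
\]
over the closed convex cone of adapted, right-continuous, non-decreasing processes in $L^2(h_*\,dt\times\Prob)^N$. Here
\[
\mu^i_0=\inf_{\ell}\ \ell^{-1}\E\int_0^\ell\mu^i\,dt\in[-\infty,\infty)
\]
is concave and upper semicontinuous in $\mu$. By Fatou's lemma, $J$ is convex and lower semicontinuous. Also $J(0)<\infty$, and
\[
J(\mu)\ge\sum_i\Bigl(\frac1{2N}\,\E\int_0^Th_*\exp(\mu^i)\,dt-a_i\mu^i_0\Bigr)-C .
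\]
Since $\mu^i\ge\mu^i_0$, the numbers $\mu_0^i$ and the norm of $\mu$ are bounded on each sublevel set. So a minimizer exists, and its $q$ belongs to $L^1$.

Put $V^i_t=\E_t\int_t^T(k^i-y^i)\,du$. We may differentiate $J$ in bounded directions by dominated convergence. Perturbing $\mu^i$ by $\pm\epsilon$ gives $V^i_0=a_i$. Perturbing it by $\epsilon\one_F\one_{[t,T)}$, with $t>0$ and $F\in\mathcal F_t$, gives $V^i_t\ge0$. The perturbations $\pm\epsilon\arctan\mu^i$ also stay in the cone, and they give
\[
a_i\arctan\mu^i_0=\E\int_0^T(k^i-y^i)\arctan\mu^i\,dt
=V^i_0\arctan\mu^i_0+\E\int_{(0,T)}V^i\,d\arctan\mu^i .
\]
Hence $\int V^i\,dM^i=0$.
\end{proof}

\begin{remark}\label{r:closed}
We shall twice pass to a limit in the third property. Let non-decreasing processes $M^n$ converge almost everywhere to a finite limit. Let continuous processes $Z^n$ converge uniformly to $Z$, almost surely. Suppose that $M^n$ is constant on intervals where $Z^n>0$. Then the right-continuous version of $\lim M^n$ is constant on intervals where $Z>0$. Indeed, on a compact interval where $Z>0$ we have $Z^n>0$ for all large $n$.
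\end{remark}

\section{Bounds on Wealth and Prices}
\label{sec:bounds}

In this section we assume Condition~\ref{c:rough} and consider an arbitrary solution. We set
\[
\nu=\frac{1+\alpha}{1-\alpha}.
\]
The positive constants $C$ and $\kappa$ may change from line to line. They depend neither on $\delta\in[0,1/2]$ nor on the solution.

By \eqref{eq:h} and \eqref{eq:q}, the processes $Q_t=e^{Kt}q_t$ and $Q(x^i)^\gamma$ are non-decreasing. For $t\le u$ let $\Gamma(t,u)=1-Q_t/Q_u$. Then $x^i_u\ge x^i_t(1-\Gamma(t,u))^{1/\gamma}$. Since the $x^i$ sum to one and $V$ is a supermartingale, this and \eqref{eq:sol} give
\begin{equation}\label{eq:basic}
|x_u-x_t|\le C\,\Gamma(t,u),\qquad \E_tp_u\le e^{K(u-t)}p_t,\qquad
p\le\sum_iw^i/h_i\le C\theta .
\end{equation}

We first show that a low stock price forces state prices to grow.

\begin{lemma}\label{l:growth}
There is $\kappa_0>0$ such that, for $T_0\le t<t+\ell<T$ and $\ell\le1/K$,
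\[
\E_t\Gamma(t,t+\ell)\ge\kappa_0\ell^\alpha\qquad\text{on }\{p_t\le\kappa_0\ell^{1+\alpha}\}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\inf\{u\ge t:Q_u\ge2Q_t\}\wedge(t+\ell)$. On $[t,\tau]$ we have $V^i\le Cq_t$, so
\[
\E_t\int_t^\tau q_u(\hat s^i_u-x^i_u)\,du=\E_tV^i_\tau-V^i_t\in[-V_t,V_t].
\]
For $t\le u<t+\ell$ we have $|\one_{\{u<\tau\}}q_u/q_t-1|\le C(\ell+\Gamma(t,t+\ell))$. Divide the identity by $\ell q_t$, and replace the integrand by its value at $t$. By \eqref{eq:Rc} and \eqref{eq:basic},
\begin{equation}\label{eq:avg}
|\hat s_t-x_t|\le C\bigl(p_t/\ell+\ell^\alpha+\E_t\Gamma(t,t+\ell)\bigr).
\end{equation}

Apply \eqref{eq:avg} at each time $u\in[t,t+\ell/2]$, with $\eta\ell$ in place of $\ell$, where $0<\eta\le1/2$. Insert the result in
\[
\tfrac12|s_u-s_t|\le|\hat s_u-x_u|+|x_u-x_t|+|x_t-\hat s_t| .
\]
Take $\E_t$ and average over $u$. By \eqref{eq:Rb} and \eqref{eq:basic},
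\[
\ell^\alpha\le C\bigl(p_t/(\eta\ell)+(\eta\ell)^\alpha+\E_t\Gamma(t,t+\ell)\bigr),
\]
with $C$ independent of $\eta$. Choose $\eta$ with $C\eta^\alpha\le1/2$, and then choose $\kappa_0$ small.
\end{proof}

\begin{proposition}\label{p:lower}
Every solution satisfies $p_t\ge\kappa\,\theta(t)^\nu$ for all $t<T$.
\end{proposition}

\begin{proof}
Let $T_0\le t<t'<T$. On $\{V_t=0\}$ the supermartingale $V$ stays at zero. Divide $[t,t']$ into $n$ equal parts. On this event Lemma~\ref{l:growth} gives
\[
\E_t[Q_t/Q_{t'}]\le\bigl(1-\kappa_0((t'-t)/n)^\alpha\bigr)^n\longrightarrow0 .
\]
The left side is positive, so the event is null. It follows that $V>0$ on $[0,T)$. Hence almost every path of $p$ is bounded away from zero on compact intervals.

Let $\beta=1/\nu$ and $\Gamma=\Gamma(t,t+\ell)$. Since $p_{t+\ell}=e^{K\ell}(1-\Gamma)V_{t+\ell}/q_t$, H\"older's inequality gives
\[
\E_tp_{t+\ell}^\beta\le e^{K\ell}p_t^\beta\Bigl(\E_t(1-\Gamma)^{\beta/(1-\beta)}\Bigr)^{1-\beta}
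\le e^{K\ell}p_t^\beta\,(1-\kappa\,\E_t\Gamma).
\]
For $z>0$ let $\lambda(z)$ be the least number of the form $2^j$, $j\in\mathbb Z$, with $z\le\kappa_0\lambda(z)^{1+\alpha}$. As $\beta(1+\alpha)=1-\alpha$, we have $z^\beta\ge\kappa\lambda(z)^{1-\alpha}$. Because $\alpha<1$, Lemma~\ref{l:growth} now provides $\ell_0\in(0,1/K]$ and $\kappa_1>0$ such that
\begin{equation}\label{eq:step}
\E_tp_{t+\ell}^\beta\le p_t^\beta-\kappa_1\ell\qquad\text{on }\{\lambda(p_t)=\ell\},
\end{equation}
whenever $\ell\le\ell_0$ and $T_0\le t<t+\ell<T$.

Fix $t\ge T_0$ and put $r=\min\{\ell_0,\theta(t)/2\}$. Set $t_0=t$ and $t_{j+1}=t_j+\lambda(p_{t_j})$, until the first index $j^*$ with $t_{j^*+1}>t+r$. This index is finite, because $p$ is bounded away from zero on $[t,t+r]$. The $t_j$ are stopping times with countably many values. So \eqref{eq:step} shows that
\[
p^\beta_{t_{j\wedge j^*}}+\kappa_1(t_{j\wedge j^*}-t)
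\]
is a supermartingale in $j$. At the last index,
\[
p^\beta_{t_{j^*}}\ge\kappa(t+r-t_{j^*})^{1-\alpha}\ge\kappa(t+r-t_{j^*}).
\]
The terminal value of the supermartingale is therefore at least $\kappa r$, and so $p_t^\beta\ge\kappa r$. For $t<T_0$ use $p_t\ge e^{-KT_0}\E_tp_{T_0}$.
\end{proof}

Thus every solution can be normalized. A normalized solution satisfies
\begin{equation}\label{eq:Eq}
\E q_t=\E[V_t/p_t]\le C\theta(t)^{-\nu}.
\end{equation}

Next set $w^i_T=0$. By \eqref{eq:f}, the process $w^i+\int h_if(x^i,\hat s^i)\,du$ is a local martingale. Here $w^i$ is bounded and $f\le K_1$. By localization and monotone convergence, the negative part of the integrand is then integrable too. Hence, for every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{eq:w}
w^i_t=\E_t\Bigl[w^i_\tau+\int_t^\tau h_if(x^i,\hat s^i)\,du\Bigr].
\end{equation}
For $t>0$ this identity does not need Condition~\ref{c:rough}.

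\begin{proposition}\label{p:upper}
If $T<\infty$, then $w^i_t\le C\bigl(\theta(t)^\nu+\delta\theta(t)\bigr)$ for all $i$ and $t$.
\end{proposition}

\begin{proof}
Let $S_t=\sum_i(s^i_t)^\gamma w^i_t/h_i(t)$, with $S_T=0$. Let $T_0\le t<t+\ell\le T$ and $\ell\le1/K$. Put $\tilde s^i_u=s^i_t\,(h_i(u)/h_i(t))^{1/\gamma}$. By \eqref{eq:w},
\[
S_t=\E_t\Bigl[\sum_i(\tilde s^i_{t+\ell})^\gamma\frac{w^i_{t+\ell}}{h_i(t+\ell)}
+\int_t^{t+\ell}\sum_i(\tilde s^i/x^i)^\gamma(x^i-\hat s^i)\,du\Bigr].
\]
The integrand equals
\[
\delta+\sum_i\bigl((\tilde s^i/x^i)^\gamma-1\bigr)(x^i-\hat s^i).
\]
A term of this sum is positive only if $x^i$ lies between $\tilde s^i$ and $\hat s^i$, and it is then at most $C(\tilde s^i-\hat s^i)^2$. Also $(\tilde s^i_u/s^i_u)^\gamma\le1+C|\tilde s_u-s_u|$, and \eqref{eq:Rc} gives $\E_t|\tilde s_u-s_u|^2\le C\ell^{2\alpha}$. Therefore
\[
\|S_t\|_\infty\le(1+C\ell^\alpha)\|S_{t+\ell}\|_\infty+C\ell(\delta+\ell^{2\alpha}).
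\]
Iterating with $\ell=(T-t)/n\le1/K$, we get
\begin{equation}\label{eq:iter}
\|S_t\|_\infty\le C(T-t)(\delta+\ell^{2\alpha})\exp(Cn\ell^\alpha).
\end{equation}
If $T-t\le1/K$, take $n=\lceil(T-t)^{-\alpha/(1-\alpha)}\rceil$. Then $n\ell^\alpha\le2$ and $\ell^{2\alpha}\le(T-t)^{\nu-1}$, which gives the claim near $T$. Away from $T$ it follows from \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{l:track}
We have $x^i\ge\kappa$ on $[0,T)$. Moreover, let $T_0\le t<t+\ell<T$ and $\ell\le1/K$. If $b$ is a constant with $w^i_{t+\ell}\le b\,h_i(t)$ for all $i$, then
\[
|x_t-s_t|\le C(b/\ell+\delta+\ell^\alpha).
\]
\end{lemma}

\begin{proof}
For any $t$ and $0<\ell\le\theta(t)$, let
\[
\tau=\inf\{u>t:M^i_u>(1+\ell)M^i_t\}\wedge(t+\ell).
\]
Then $\tau>t$, and $x^i_u\le(1+C\ell)x^i_t$ on $[t,\tau)$. If $\tau<t+\ell$, then $w^i_\tau=0$. So a bound $w^i_{t+\ell}\le b\,h_i(t)$ implies $w^i_\tau\le C(b/\ell)\int_t^\tau h_i\,du$. Since $w^i_t\ge0$, \eqref{eq:w} gives
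\begin{equation}\label{eq:star}
\E_t\int_t^\tau h_i\bigl(f(x^i_u,\hat s^i_u)+Cb/\ell\bigr)du\ge0 .
\end{equation}

Take first $\ell=\theta(t)$ and $b=C\theta(t)$. We have $f(x,s)\to-\infty$ as $x\downarrow0$, uniformly in $s\ge1/(2K)$. Hence \eqref{eq:star} forces $x^i_t\ge\kappa$.

Now $1\le(x^i)^{-\gamma}\le C$. On the event $\{s^i_t>x^i_t\}$, for $t\le u<\tau$,
\[
f(x^i_u,\hat s^i_u)\le-(s^i_t-x^i_t)+C\bigl(\ell+\delta+|s_u-s_t|\bigr).
\]
By \eqref{eq:star} and \eqref{eq:Rc}, $s^i_t-x^i_t\le C(b/\ell+\delta+\ell^\alpha)$. These differences sum to zero over $i$, so the two-sided bound follows.
\end{proof}

For $T<\infty$, the natural time scale at date $t$ is
\[
\ell_t=(T-t)^{1/(1-\alpha)},\qquad\text{so that}\quad
(T-t)^\nu=\ell_t^{1+\alpha},\quad(T-t)^{\nu-1}=\ell_t^{2\alpha}.
\]
Every agent runs out of wealth on this scale. Let $\epsilon_n=n^{-1/2}+n^{\alpha-1}$.

\begin{lemma}\label{l:hit}
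Let $T<\infty$. There are $\Lambda\ge1$ and $\theta_0>0$ with the following property. If $T-t\le\theta_0$, $\delta\le(T-t)^{\nu-1}$, and $n$ is a positive integer with $n\Lambda\ell_t\le(T-t)/2$, then for every $i$
\[
\Prob_t\bigl(w^i>0\text{ on }[t,t+n\Lambda\ell_t]\bigr)\le C\epsilon_n .
\]
\end{lemma}

\begin{proof}
Take $\theta_0\le1/K$ so small that $t\ge T_0$ and $\ell_t\le(T-t)/4$. Proposition~\ref{p:upper} and Lemma~\ref{l:track}, used with $\ell=\ell_t$, give
\begin{equation}\label{eq:close}
|x_u-s_u|\le C\ell_t^\alpha,\qquad t\le u\le t+(T-t)/2 .
\end{equation}
Now put $\ell=\Lambda\ell_t$, $t_j=t+j\ell$ and
\[
Z_j=\frac1\ell\int_{t_j}^{t_{j+1}}|s_u-s_{t_j}|\,du .
\]
By \eqref{eq:basic} and \eqref{eq:close}, $Z_j\le C\bigl(\Gamma(t_j,t_{j+1})+\ell_t^\alpha\bigr)$.

Let $F$ be the event in the statement. On $F$, the process $M^i=q(x^i)^\gamma/h_i$ is constant on $[t,t_n]$. Since $x^i\ge\kappa$,
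\[
\sum_{j<n}\Gamma(t_j,t_{j+1})\le\log(Q_{t_n}/Q_t)\le2Kn\ell+C|x_{t_n}-x_t| .
\]
Thus on $F$, with $C_1$ independent of $\Lambda$,
\[
\sum_{j<n}Z_j\le C_1n(\ell+\ell_t^\alpha)+C|s_{t_n}-s_t| .
\]
Choose $\Lambda$ large and then $\theta_0$ small, so that $C_1(\ell+\ell_t^\alpha)\le\ell^\alpha/(2K)$. By \eqref{eq:Rb}, $\E_{t_j}Z_j\ge\ell^\alpha/K$. Hence on $F$
\[
\frac{n\ell^\alpha}{2K}\le\Bigl|\sum_{j<n}(Z_j-\E_{t_j}Z_j)\Bigr|+C|s_{t_n}-s_t| .
\]
By orthogonality and \eqref{eq:Rc}, the right side has conditional expectation at most $C(n^{1/2}+n^\alpha)\ell^\alpha$. Markov's inequality finishes the proof.
\end{proof}

\section{Existence and Uniqueness of Equilibrium}
\label{sec:eq}

The first theorem needs only the standing assumptions of Section~\ref{sec:model}. The shares need not be rough, or even continuous.

\begin{theorem}\label{th:div}
If $0<\delta\le1/2$, there is exactly one equilibrium. In it $HY\in L^1$ and
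\[
H_tP_t=\delta\,\E_t\int_t^TH_uY_u\,du .
\]
\end{theorem}

\begin{proof}
Any solution satisfies $\delta\,\E\int_0^Tq\,du\le V_0$, so it can be normalized. By \eqref{eq:sol}, $V^i_t\le K_1\int_t^Tq\,du$, so it is integrable. Summing over $i$ gives the price formula.

For two normalized solutions, the right side of \eqref{eq:hell} equals $(1-\delta)\|\sqrt q-\sqrt{q'}\|^2$. Hence $q=q'$, and then $\rho^i=1$. With Proposition~\ref{p:char}, this proves uniqueness.

For existence, start from $q^0=h_*$. Given $q^n\in L^1$, let $\bar q^n=\min\{q^n,L_nh_*\}$, with $L_n$ so large that $\|\sqrt{q^n}-\sqrt{\bar q^n}\|\le2^{-n}$. Lemma~\ref{l:fisher} gives a structure with incomes $\hat s^i\bar q^n$. We index it by $n+1$, and its process \eqref{eq:q} is $q^{n+1}$. By \eqref{eq:hell}, the numbers $d_n=\|\sqrt{q^n}-\sqrt{q^{n-1}}\|$ satisfy
\[
d_{n+1}\le\sqrt{1-\delta}\,\bigl(d_n+3\cdot2^{-n}\bigr).
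\]
They are therefore summable, and $q^n$ and $\bar q^n$ converge in $L^1$ to a common limit $q$.

Now apply \eqref{eq:hell} to two late members of the sequence. Its second term shows that $\log M^{i,n}_0$ is Cauchy. Since $q^n\ge h_iM_0^{i,n}$, we get $q>0$. The third term then shows that $\log M^{i,n}$ is Cauchy in measure for $h_*\,dt\times\Prob$.

Let $M^i$ be the right-continuous version of the limit of $M^{i,n}$. As $k^{i,n}\le q^n$, we have $k^{i,n}\to k^i$ in $L^1$. By Doob's inequality, $V^{i,n}$ converges uniformly in probability to
\[
V^i_t=\E_t\int_t^T(k^i-\hat s^iq)\,du .
\]
Remark~\ref{r:closed}, applied along a subsequence, shows that the limit is a normalized ratchet structure. Stop at the first zero $\tau$ of $V^i$ in $[t,T)$, or at $T$. By \eqref{eq:f},
\[
V^i_t=\E_t\int_t^\tau(k^i-\hat s^iq)\,du\le K_1M^i_t\bar h_i(t).
\]
So the limit is a solution, and Proposition~\ref{p:char} applies after rescaling.
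\end{proof}

The contraction disappears at $\delta=0$. Roughness takes its place.

\begin{proposition}\label{p:stab}
Assume Condition~\ref{c:rough} and let $T'<T$. Consider two normalized solutions with dividend parameters $\delta,\delta'\in[0,\bar\delta]$. Then
\[
\E\int_0^{T'}|x-x'|^2\,du+\sup_{u\le T'}\E|V_u-V'_u|\longrightarrow0\qquad\text{as }\bar\delta\downarrow0,
\]
uniformly over all such pairs.
\end{proposition}

\begin{proof}
Define
\[
\mathcal D(t,t')=\E\int_t^{t'}g\,|x-x'|^2\,du,\qquad
\mathcal R(t)=\E\Bigl[g_t\sum_i\frac{|w^i_t-w'^i_t|}{h_i(t)}\Bigr]+\bar\delta\int_0^t\theta^{-\nu}\,du .
\]
By \eqref{eq:Eq}, $\E g_t\le C\theta(t)^{-\nu}$.

\emph{Step 1: the basic inequality.} Let $z^i=(x'^i/x^i)^{\gamma/2}$. The integrand in \eqref{eq:sub} is at least
\[
g\Bigl((1-\bar\delta)\sum_is^i(z^i+1/z^i)-2\Bigr)\ge g\bigl(\kappa|x-x'|^2-2\bar\delta\bigr).
\]
On $[0,t]$, both $\Phi$ and $g$ are dominated by a constant multiple of $g_t$. Lemma~\ref{l:comp} therefore gives
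\[
\E\Phi_t\ge2+\kappa\,\mathcal D(0,t)-C\bar\delta\int_0^t\theta^{-\nu}\,du .
\]
On the other hand,
\begin{align*}
\Phi&=\sum_i\sqrt{M^iM'^i}\,\bigl(\sqrt{w^i}-\sqrt{w'^i}\bigr)^2+2\sum_i\sqrt{V^iV'^i}\\
&\le g\sum_i\frac{|w^i-w'^i|}{h_i}+V+V'-\bigl(\sqrt V-\sqrt{V'}\bigr)^2 .
\end{align*}
Since $\E(V_t+V_t')\le2$, we conclude that
\begin{equation}\label{eq:key}
\mathcal D(0,t)+\E\bigl(\sqrt{V_t}-\sqrt{V'_t}\bigr)^2\le C\,\mathcal R(t).
\end{equation}

Fix $\epsilon\in(0,1)$. We claim that, for $\bar\delta$ small enough, every pair admits a date $t\in(T',T)$ with $\mathcal R(t)\le\epsilon$.

\emph{Step 2: the claim for $T<\infty$.} Fix an integer $n$. For $r>0$ put $\ell(r)=n\Lambda r^{1/(1-\alpha)}$. Choose $r_0\le\theta_0$ with $T-r_0>T'$, and so small that $\ell(r)\le r/4$ for all $r\le r_0$.

Let $r\le r_0$, $\bar\delta\le(r/4)^{\nu-1}$ and $t\in[T-r,T-r/2]$. Subtract the identities \eqref{eq:w} for the two solutions. Take for $\tau$ the first zero of $w^i$ in $[t,t+n\Lambda\ell_t]$, or the right endpoint if there is none. At a zero of $w^i$ we have $w^i-w'^i\le0$. The function $f$ is Lipschitz for $x\ge\kappa$. Proposition~\ref{p:upper}, Lemma~\ref{l:hit} and symmetry give
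\[
|w^i_t-w'^i_t|\le Cr^\nu\epsilon_n+C\,\E_t\int_t^{t+\ell(r)}\bigl(|x-x'|+\bar\delta\bigr)du .
\]
Multiply by $g_t$ and use $g_t\le Cg_u$ for $u\ge t$. The Cauchy--Schwarz inequality yields
\[
\mathcal R(t)\le C\epsilon_n+C\bigl(\ell(r)\,r^{-\nu}\,\mathcal D(t,t+\ell(r))\bigr)^{1/2}+C\bar\delta r^{1-\nu}.
\]

The interval $[T-r,T-r/4]$ contains at least $r/(2\ell(r))$ non-overlapping intervals of length $\ell(r)$ with left endpoints in $[T-r,T-r/2]$. Let $t$ be the left endpoint of the one on which $\mathcal D$ is least. Since $\nu+1=2/(1-\alpha)$, we have $\ell(r)^2r^{-\nu-1}=(n\Lambda)^2$, which does not depend on $r$. So for this $t$
\begin{equation}\label{eq:block}
\mathcal R(t)\le C\epsilon_n+Cn\,\mathcal D(T-r,T-r/4)^{1/2}+C\bar\delta r^{1-\nu}.
\end{equation}

Let $L$ be a positive integer, and suppose that $\bar\delta\le(4^{-L}r_0)^{\nu-1}$. Proposition~\ref{p:upper} and \eqref{eq:key} give $\mathcal D(0,T-4^{-L}r_0)\le C$, with $C$ independent of $n$, $r_0$ and $L$. Hence one of the values $r=4^{-j}r_0$, $0\le j<L$, satisfies $\mathcal D(T-r,T-r/4)\le C/L$. For this $r$, \eqref{eq:block} gives
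\[
\mathcal R(t)\le C\bigl(\epsilon_n+nL^{-1/2}+\bar\delta\,(4^{-L}r_0)^{1-\nu}\bigr).
\]
Choosing $n$, then $r_0$, then $L$, and finally $\bar\delta$ proves the claim.

\emph{Step 3: the claim for $T=\infty$.} Here $\theta=1$, and \eqref{eq:basic} gives $\mathcal R(t)\le C+\bar\delta t$. From $\bar h_i'=-h_i\le-\bar h_i/K$ we get $\bar h_i(t+\ell)\le Ke^{-\ell/K}h_i(t)$. Subtracting the identities \eqref{eq:w} with $\tau=t+\ell$, we obtain
\[
\mathcal R(t)\le Ce^{-\ell/K}+C_\ell\bigl(\mathcal D(t,t+\ell)^{1/2}+\bar\delta\bigr)+\bar\delta t .
\]
If $\bar\delta\,(T'+(L+1)\ell)\le1$, then \eqref{eq:key} gives $\mathcal D(0,T'+(L+1)\ell)\le C$. So one of the dates $t=T'+j\ell$, $1\le j\le L$, has $\mathcal D(t,t+\ell)\le C/L$. Choose $\ell$, then $L$, then $\bar\delta$.

\emph{Step 4: conclusion.} Take $t$ as in the claim. By \eqref{eq:key}, $\mathcal D(0,T')\le C\epsilon$ and $\E|V_t-V'_t|\le C\sqrt\epsilon$. On $[0,T']$ we have $g\ge e^{-KT'}g_0\ge\kappa e^{-KT'}$, which controls $x-x'$.

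The local martingale $V+\delta\int_0^\cdot q\,du$ is dominated on $[0,t]$ by a multiple of $q_t$, so it is a martingale. The same holds for the second solution. Hence, for $u\le T'$,
\[
\E|V_u-V'_u|\le\E|V_t-V'_t|+\bar\delta\,\E\int_0^t(q+q')\,dv\le C\sqrt\epsilon .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Assume Condition~\ref{c:rough}, with $T\le\infty$, and let $\nu=(1+\alpha)/(1-\alpha)$.
\begin{enumerate}
\item For $\delta=0$ there is exactly one equilibrium.
\item There is a constant $C$, independent of $\delta\in[0,1/2]$, such that almost surely, for all $t<T$,
\begin{equation}\label{eq:law}
C^{-1}\bigl(\theta(t)^\nu+\delta\theta(t)\bigr)\le\frac{P_t}{Y_t}\le C\bigl(\theta(t)^\nu+\delta\theta(t)\bigr).
\end{equation}
\item As $\delta\downarrow0$, the equilibrium processes $H$, $P$ and $c^i$ converge to those for $\delta=0$, in measure on $[0,T']\times\Omega$ for every $T'<T$. The initial price $P_0$ converges as well.
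\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:law} follows from Proposition~\ref{p:upper} if $T<\infty$, and from \eqref{eq:basic} if $T=\infty$. The lower bound follows from Proposition~\ref{p:lower} and from
\[
V_t\ge\delta\,\E_t\int_t^{t+\theta(t)}q\,du\ge\kappa\,\delta\,\theta(t)\,q_t .
\]

Take two equilibria with $\delta=0$ and normalize their solutions. Proposition~\ref{p:stab} gives $x=x'$ and $V=V'$. Then \eqref{eq:w} with $\tau=T$ gives $w^i=w'^i$. Hence $p=p'$, $q=q'$ and $M^i=M'^i$. This proves uniqueness.

For existence, mark the normalized solutions of Theorem~\ref{th:div} with the superscript $\delta$, and let $\delta\downarrow0$. By Proposition~\ref{p:stab}, on each $[0,T']\times\Omega$ the family $x^\delta$ is Cauchy in $L^2$ and the family $V^\delta$ is Cauchy in $L^1$. The limit $x$ of $x^\delta$ has $x^i\ge\kappa$. By \eqref{eq:w} and Doob's inequality, $w^{i,\delta}$ converges uniformly in probability to
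\[
w^i_t=\E_t\int_t^Th_if(x^i,s^i)\,du,\qquad 0\le w^i\le K_1\bar h_i .
\]
Hence $p^\delta$ converges in measure on each $[0,T']\times\Omega$. Since $p^\delta\ge\kappa\theta^\nu$, so do
\[
q^\delta=V^\delta/p^\delta\qquad\text{and}\qquad M^{i,\delta}=q^\delta(x^{i,\delta})^\gamma/h_i .
\]
Let $M^i$ be the right-continuous version of the limit. It satisfies \eqref{eq:q} with the limits $q$ and $x$. By Remark~\ref{r:closed}, it is constant on intervals where $w^i>0$.

We check the initial condition. As $q^\delta_0=1/p_0^\delta\le C$, the numbers $w^{i,\delta}_0=a_i/M^{i,\delta}_0$ are bounded away from zero. So $w^i>0$ on a random neighborhood of zero. Along a subsequence, $M^{i,\delta}$ is eventually equal to $a_i/w_0^{i,\delta}$ on a smaller neighborhood. Thus $M^i_0=a_i/w^i_0=\lim_{\delta\downarrow0}M^{i,\delta}_0$.

Put $V^i=M^iw^i$. Then $V^i_0=a_i$ and $dV^i=M^i_-\,dw^i$. By \eqref{eq:f}, $(M^i,V^i)$ is a normalized solution for $\delta=0$, and Proposition~\ref{p:char} gives an equilibrium after rescaling. The last assertion follows from $H=qY_0/(q_0Y)$, $P=pY$, $c^i=x^iY$ and $P_0=Y_0/q_0$.
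\end{proof}

Some roughness is needed for these conclusions.

\begin{theorem}\label{th:lip}
Let $T<\infty$, and suppose that the paths of $s$ are Lipschitz on $[0,T)$ with a deterministic constant. Then every equilibrium satisfies $P_t/Y_t\le C\delta(T-t)$, with $C$ independent of $\delta\in[0,1/2]$. If $\delta=0$, then $P=0$ and each agent consumes her income. In that case $H_t=e^{\lambda t}Y_0/Y_t$ is an equilibrium state price density for every sufficiently large $\lambda$.
\end{theorem}

\begin{proof}
For $t>0$, the derivation of \eqref{eq:iter} uses only \eqref{eq:w} and the first bound in \eqref{eq:Rc}. That bound now holds with $\alpha=1$ and $T_0=0$. Letting $n\to\infty$ gives the estimate, which extends to $t=0$ by right-continuity.

If $\delta=0$, then every $V^i$ vanishes. So $\int_0^\cdot(k^i-s^iq)\,du$ is a continuous local martingale of finite variation, and $k^i=s^iq$.

Conversely, let $q_t=Y_0e^{\lambda t}$. For large $\lambda$ the processes $M^i=q(s^i)^\gamma/h_i$ are non-decreasing. With $V^i=0$ they form a solution, and Proposition~\ref{p:char} applies.
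\end{proof}

\begin{remark}
In the equilibrium of Theorem~\ref{th:main} with $\delta=0$, the process $HP$ is a true martingale on $[0,T)$. By \eqref{eq:law}, $\E[H_tY_t]\asymp\theta(t)^{-\nu}$. The present value of output is therefore infinite, even when $T<\infty$. This agrees with the condition that \citet{SaW} found necessary for bubbles in discrete time. It also shows why the finite present value of labor income assumed in \citet{Lon} has to be dropped.
\end{remark}

\begin{remark}
In every equilibrium $HY$ has finite variation on compact intervals. If $Y$ is an It\^o process, the market price of risk is therefore the volatility of $Y$. With the preferences of \citet{Lon}, the borrowing constraint acts on the state price density only through the rate of interest, whatever the functions $u_i$.
\end{remark}

\begin{remark}
The date $T_0$ in Condition~\ref{c:rough} is arbitrary. Roughness on a final interval, however short, determines a positive price of money at all earlier dates. Our proofs do need the uniform lower bound on the shares, which excludes independent geometric Brownian incomes. They do not settle existence or uniqueness for $\gamma>2$.
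\end{remark}

\end{document}
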